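# The Impossibility Region for Detecting Heterogeneous Mixtures using Any Symmetric Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent tests whose P-values are uniform under the global null and may each follow a different law under the alternative. Higher Criticism (HC), like most rules for combining P-values, is symmetric: it ignores which test produced which P-value. We determine, up to absolute constants, the largest difference between power and size that a symmetric test can achieve, for every $n\ge2$ and arbitrary given laws on an arbitrary space. This is the total variation distance between a shuffled independent sample and an i.i.d. sample. When the i.i.d. law is the average of the individual laws and the distance is small, we also find its exact leading term. These results extend the two-sided bounds of Barbour and Hall and of Ehm to Poisson process and multinomial approximation of independent summands in any dimension. In the rare/weak model with non-null fraction $n^{-\beta}$, heterogeneity does not change the regions of no power and full power of symmetric tests if $\beta>1/4$. For every $\beta<1/4$, there are alternatives against which HC is powerless while a symmetric test tailored to the alternative has full power.

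## 1. Background

The Higher Criticism of Donoho and Jin (2004) attains the optimal phase diagram in many rare/weak models with identically distributed features; see Cai and Wu (2014). When the features have different laws, the likelihood ratio test, analyzed by Ditzhaus and Janssen (2018), knows which law belongs to which feature. HC discards this information, and can be suboptimal for that reason alone (Chan, 2023).

Donoho and Kipnis (2021) allowed each non-null P-value its own law, and studied the powerlessness of HC directly through a coupling. They raised the possibility that more sensitive procedures succeed where HC fails, and gave a test that uses a covariate as an example. Their model leaves a basic question open: which failures of HC are shared by every test that sees only the unordered P-values?

Answering it requires the total variation distance between a randomly permuted independent sample and an i.i.d. sample. For Bernoulli variables with matched means, Ehm (1991) determined this distance up to constants. Barbour and Hall (1984) had done so for Poisson approximation, where Deheuvels and Pfeifer (1986) obtained exact asymptotics. In higher dimension, there are upper bounds and sharp results in special regimes (Barbour, 1988; Deheuvels and Pfeifer, 1988; Loh, 1992; Roos, 1999, 2010, 2017). We know of no earlier two-sided bound valid for arbitrary laws.

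The closest work is that of Han and Niles-Weed (2024). They express the $\chi^2$-divergence between the shuffled sample and its i.i.d. counterpart through a permanent, and bound it by $\det(I-B)^{-1}-1$, with $B$ the matrix defined below. Liang and Han (2025) obtain sharp bounds for the worst case over a family of laws. For given laws, the determinant bound is small only if the trace of $B$ is small. We show that the distance tends to zero exactly when the Frobenius norm of $B$ does. This agrees with the approximation of McCullagh (2014) for permanents with moderate entries. The exact order of the distance is given by a different quantity, a square function over pairs of observations.

## 2. Problem Formulation and Statement of the Main Results

### 2.1. Rare/Weak Features

We observe independent $X_1,\dots,X_n$, $n\ge 2$, in a measurable space $\mathcal X$, and test
$$
H_0:\ X_i\sim P_0\ \text{ for all } i\qquad\text{against}\qquad H_1:\ X_i\sim P_i\ \text{ for all } i .
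$$
The laws are arbitrary and may depend on $n$. The rare/weak model of Donoho and Kipnis is the case
$$
P_i=(1-\epsilon_n)P_0+\epsilon_nG_{n,i}, \tag{1}
$$
where the $X_i$ are P-values, $P_0=\mathrm{Unif}(0,1)$, $\epsilon_n=n^{-\beta}$, and each $G_{n,i}$ is stochastically smaller than $P_0$.

### 2.2. Higher Criticism and Symmetric Tests

For P-values and a fixed $\gamma_0\in(0,1)$, the HC statistic is
$$
\mathrm{HC}_n^\star=\max_{1\le i\le\gamma_0n}\sqrt n\,\frac{i/n-X_{(i)}}{\sqrt{X_{(i)}(1-X_{(i)})}} .
$$
A test is *symmetric* if, like HC, it is invariant under permutations of the observations. Let $\Delta$ be the supremum of power minus size over all symmetric tests. These tests may depend on $P_0$ and on the unordered list $P_1,\dots,P_n$. All symmetric tests are *asymptotically powerless* if $\Delta\to0$, and some symmetric test has *full power* if $\Delta\to1$.

Put $\bar P=n^{-1}\sum_iP_i$ and
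$$
\mathbb S=\frac1{n!}\sum_\sigma P_{\sigma(1)}\otimes\dots\otimes P_{\sigma(n)},\qquad \mathbb Q=\bar P^{\otimes n},\qquad \mathbb P_0=P_0^{\otimes n}.
$$
Averaging a test over permutations shows that $\Delta=\mathrm{TV}(\mathbb S,\mathbb P_0)$.

### 2.3. Impossibility of Detection

A symmetric test has two sources of information. The first is the difference between $\bar P$ and $P_0$. Let $\nu=(\bar P+P_0)/2$, write $d\bar P=(1+f)\,d\nu$ and $dP_0=(1-f)\,d\nu$, and set
$$
\eta=\mathrm{TV}(\mathbb Q,\mathbb P_0),\qquad s=n\int f^2d\nu .
$$
Up to a factor of two, $s/n$ is the squared Hellinger distance between $\bar P$ and $P_0$. Hence $\eta\to0$ if and only if $s\to0$.

The second source is that two observations never come from the same feature. Let $\lambda=\sum_iP_i$ and $w_i=dP_i/d\lambda$, with versions such that $(w_i(x))_i$ is a probability vector for every $x$. This vector is the posterior law of the label of an observation at $x$. Define
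$$
k(x,y)=\sum_iw_i(x)w_i(y)-\frac1n,\qquad B_{ij}=\int w_iw_j\,d\lambda-\frac1n,\qquad h=\|B\|_F .
$$
With $Y_1,\dots,Y_n$ i.i.d. from $\bar P$, let
$$
U=\sum_{j\ne l}k(Y_j,Y_l),\qquad \delta=\mathbb E\Big(\sum_{j\ne l}k(Y_j,Y_l)^2\Big)^{1/2}.
$$
Throughout, $\lesssim$ and $\asymp$ hide absolute constants only.

**Theorem 2.1.** *For every $n\ge2$ and all laws $P_0,P_1,\dots,P_n$ on any measurable space,*
$$
\Delta\asymp\min\{1,\ \eta+\delta\}.
$$
*Moreover, $\mathbb E|U|\asymp\delta$, and if $P_0=\bar P$ then*
$$
\Big|\Delta-\frac{n}{4(n-1)}\,\mathbb E|U|\Big|\lesssim\delta^{51/50}.
$$

We will see that
$$
\tfrac1{15}\min\{h,h^2\}\le\delta\le h. \tag{2}
$$
Both ends occur, up to constants, already for two Bernoulli laws: take parameters $(0,p)$ or $(\frac12-p,\frac12+p)$ with $p\to0$. So $h$ does not determine the order of the total variation distance. Under a spectral gap, it does determine the order of the relative entropy.

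**Theorem 2.2.** *For all $P_1,\dots,P_n$, we have $\mathrm{KL}(\mathbb S\|\mathbb Q)\ge h^2/8$. If $\|B\|_{\rm op}\le1-\kappa$ with $\kappa\in(0,1)$, then*
$$
\mathrm{KL}(\mathbb S\|\mathbb Q)\le\log\big(1+\chi^2(\mathbb S\|\mathbb Q)\big)\le C_\kappa h^2,
$$
*where $C_\kappa$ depends only on $\kappa$.*

Together these give the impossibility region.

**Theorem 2.3.** *Let $n\to\infty$.*

*(i) All symmetric tests are asymptotically powerless if and only if $s+h\to0$.*

*(ii) If $s+h\to\infty$, some symmetric test has full power. The converse holds if the $P_i$ have the form (1), with arbitrary $P_0$ and $G_{n,i}$, and $\sup_n\epsilon_n<1$.*

The upper bound in Theorem 2.2 and the converse in (ii) both need some restriction. Suppose half of the $P_i$ equal one law, the other half equal a law singular to it, and $P_0=\bar P$. Then $s=0$ and $h=1$, but $\Delta\to1$.

## 3. Stylized Applications

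### 3.1. Rare effects that differ from test to test

For $\beta>1/2$, the inequality of Le Cam (1960) lets us replace each $G_{n,i}$ in (1) by the average $\bar G$, at a cost of $O(n\epsilon_n^2)$ in total variation. For detection, the true threshold is $1/4$.

**Proposition 3.1.** *Consider the rare/weak model (1) with $\epsilon_n=n^{-\beta}$.*

*(i) If $\beta>1/4$, then $\Delta\to0$ if and only if $s\to0$, and $\Delta\to1$ if and only if $s\to\infty$.*

*(ii) If $0<\beta<1/4$, there are $G_{n,i}$, stochastically smaller than the uniform law, for which $s\to0$, HC is asymptotically powerless, and $\Delta\to1$.*

*Proof.* (i) By Theorem 2.3, it suffices to show that $h\le2\sqrt n\,\epsilon_n^2+16s$. Use lower-case letters for densities with respect to a common dominating measure. Then
$$
B_{ij}=\int\frac{\epsilon_n^2(g_i-\bar g)(g_j-\bar g)}{n\bar p}.
$$
Write $B=B'+B''$ by splitting the integral over $E=\{\bar g\le2p_0\}$ and its complement.

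On $E$ we have $\bar g\le2\bar p$. Also $B'\mathbf 1=0$ and $(\sum_iv_ig_i)^2\le n\bar g\sum_iv_i^2g_i$ for every vector $v$. Hence $\|B'\|_{\rm op}\le2\epsilon_n^2$, and $\|B'\|_F\le2\sqrt n\,\epsilon_n^2$.

Off $E$ we have $\epsilon_n\bar g\le2(\bar p-p_0)$ and $\bar p\ge p_0$. Hence $\|B''\|_F\le\operatorname{tr}B''\le n\int_{E^c}\epsilon_n^2\bar g^2/\bar p\le16s$.

(ii) Fix $r\in(0,1]$ and divide the features into $J=\lceil n^r\rceil$ nonempty classes. Cut $(0,1)$ into blocks of length $n^{-3}$, and cut each block into $J$ cells with lengths proportional to the class sizes. To sample from $G_{n,i}$, draw a uniform point. Unless it lies in the first block, move it to a uniform position in the cell of the preceding block that belongs to the class of $i$.

The average density equals one outside the two end blocks, so $s\le2n^{-2}$. The middle blocks contribute to $B$ the multiple $(1-2n^{-3})\epsilon_n^2$ of a projection of rank $J-1$. The end blocks contribute a positive semidefinite matrix of trace at most $2n^{-2}$. Therefore
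$$
h=(1+o(1))\,n^{r/2-2\beta}+O(n^{-2}).
$$
Symmetric tests are thus powerless for $r<4\beta$, and one of them has full power for $r>4\beta$.

Each term in $\mathrm{HC}^\star_n$ is strictly decreasing in $X_{(i)}$. So a rejection region of HC has the form $\bigcup_i\{X_{(i)}<t_i\}$. Following Donoho and Kipnis, couple the two hypotheses through the same uniform sample. No observation moves by more than $2n^{-3}$. The decisions can then differ only if some uniform point is within $2n^{-3}$ of some $t_i$. This has probability at most $4/n$, whatever the critical value. ∎

In this example, the determinant bound of Section 1 gives powerlessness only for $r<2\beta$.

The example uses oscillating densities. Suppose instead that $\bar G$ has a nonincreasing density, so that $\bar g(t)\le\bar G(t)/t$. Then
$$
s\le n\epsilon_n\bar G(1/n)+n\epsilon_n^2\int_{1/n}^1\bar G(t)^2\,t^{-2}dt .
$$
If $\bar G(n^{-q})\le n^{-\alpha(q,r)+o(1)}$ uniformly in $q\in[0,1]$, this tends to zero whenever $\sup_q\{(1+q)/2-\alpha(q,r)-\beta\}<0$. Under these assumptions, every symmetric test is powerless throughout the region of Donoho and Kipnis.

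### 3.2. Poisson approximation in any dimension

Let $P_1,\dots,P_n$ now be sub-probability measures. Let $\Xi$ be the superposition of $n$ independent point processes, where the $i$th has at most one point and has intensity $P_i$. Let $\Pi$ be a Poisson process with intensity $\lambda=\sum_iP_i$. With $w_i=dP_i/d\lambda$ and $k_0(x,y)=\sum_iw_i(x)w_i(y)$, put
$$
\delta_0=\mathbb E\Big(\sum_{x\ne y\in\Pi}k_0(x,y)^2\Big)^{1/2},
$$
$$
U_0=\sum_{x\ne y\in\Pi}k_0(x,y)-2\sum_{x\in\Pi}\int k_0(x,y)\,\lambda(dy)+\iint k_0\,d\lambda\, d\lambda .
$$
Points are counted with multiplicity.

**Corollary 3.2.** *For all sub-probability measures $P_1,\dots,P_n$,*
$$
\mathrm{TV}(\Xi,\Pi)\asymp\min\{1,\delta_0\},\qquad \Big|\mathrm{TV}(\Xi,\Pi)-\tfrac14\mathbb E|U_0|\Big|\lesssim\delta_0^{51/50}.
$$

*Proof.* Put the missing mass of each $P_i$ at a new point $\partial$, and append $N-n$ observations equal to $\partial$. Apply Theorem 2.1 to these $N$ laws, with $P_0$ their average, and let $N\to\infty$.

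Deleting the copies of $\partial$ from an unordered sample loses no information. It turns $\mathbb S$ into the law of $\Xi$. It turns $\mathbb Q$ into a binomial process, which converges to $\Pi$ in total variation.

On $\mathcal X^2$ we have $k=k_0-1/N$. Since $k$ has mean zero in each variable,
$$
k(x,\partial)=-\frac{\int_{\mathcal X} k(x,y)\lambda(dy)}{N-\lambda(\mathcal X)},\qquad k(\partial,\partial)=\frac{\iint_{\mathcal X^2} k\,d\lambda\,d\lambda}{(N-\lambda(\mathcal X))^2}.
$$
For a fixed configuration of $T$ points in $\mathcal X$, both $U$ and the square function therefore converge to their Poisson versions. For large $N$ they are bounded by a multiple of $(1+T)^2$, which is uniformly integrable. Hence $\delta\to\delta_0$ and $\mathbb E|U|\to\mathbb E|U_0|$. ∎

On a one-point space with masses $p_i$, we have $k_0=\sum_ip_i^2/\lambda^2$ and $\delta_0\asymp\min\{1,1/\lambda\}\sum_ip_i^2$. This is the order found by Barbour and Hall.

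The multivariate upper bound of Roos (1999) has order $\sum_i\min\{P_i(\mathcal X)^2,\int w_i^2d\lambda\}$. Suppose each of $J$ sites receives $n/J$ summands of mass $p\ge J/n$. That bound is then $Jp$, while $\delta_0\le p\sqrt J$.

## 4. Proofs of the Main Results

### 4.1. Expansion

Write $\|\cdot\|_p$ for the norm of $L^p(\lambda)$. Put $\varphi_i=w_i-1/n$ and $\varphi=(\varphi_1,\dots,\varphi_n)$. Then
$$
k(x,y)=\langle\varphi(x),\varphi(y)\rangle,\qquad B=\int\varphi\varphi^{\top}d\lambda,\qquad h^2=\iint k^2\,d\lambda\,d\lambda,
$$
$$
\sum_i\varphi_i=0,\qquad\int\varphi_i\,d\lambda=0,\qquad\sum_i|\varphi_i|\le2,\qquad|\varphi|\le1 .
$$
The matrix $(B_{ij}+1/n)$ is doubly stochastic, so $B\mathbf 1=0$ and $0\preceq B\preceq I$.

We start from the orthogonal expansion used by Han and Niles-Weed (2024). The likelihood ratio is
$$
\Lambda=\frac{d\mathbb S}{d\mathbb Q}=\frac1{n!}\sum_\sigma\prod_j\big(1+n\varphi_{\sigma(j)}(Y_j)\big)=\sum_{m=0}^n\Lambda_m,
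$$
where
$$
\Lambda_m=\frac{c_m}{m!}\sum^{\ne}_{j_1,\dots,j_m}\ \sum^{\ne}_{i_1,\dots,i_m}\ \prod_{p=1}^m\varphi_{i_p}(Y_{j_p}),\qquad c_m=\frac{n^m(n-m)!}{n!}\le e^m .
$$
Here $\sum^{\ne}$ runs over distinct indices, and $\Lambda_m=0$ for $m>n$. The $\Lambda_m$ are orthogonal under $\mathbb Q$.

Apply inclusion–exclusion to the inner sum. Since $\sum_i\varphi_i=0$, only partitions without singletons contribute. Thus $\Lambda_0=1$, $\Lambda_1=0$, and
$$
\Lambda_2=-\frac{c_2}2U,\qquad\Lambda_3=\frac{c_3}3U_3,\qquad\Lambda_4=c_4\Big(\frac W8-\frac{U_4}4\Big),\tag{3}
$$
with
$$
U_m=\sum^{\ne}_{j_1,\dots,j_m}\sum_i\prod_{p=1}^m\varphi_i(Y_{j_p}),\qquad W=\sum^{\ne}_{j_1,\dots,j_4}k(Y_{j_1},Y_{j_2})\,k(Y_{j_3},Y_{j_4}).
$$

We use a standard fact about U-statistics of i.i.d. variables. For a bounded symmetric kernel with mean zero in each variable, the first absolute moment of the sum over pairs is comparable, with absolute constants, to the mean of its square function. It follows from randomization and the Khinchin inequality for Rademacher chaos (de la Peña and Giné, 1999, Sections 3.2 and 3.5). For our kernel it reads
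$$
\mathbb E|U|\asymp\delta. \tag{4}
$$

**Theorem 4.1.** *We have $\mathbb E|\Lambda-1-\Lambda_2|\lesssim\delta^{51/50}$ and $\mathrm{TV}(\mathbb S,\mathbb Q)\asymp\min\{1,\delta\}$.*

This is the case $P_0=\bar P$ of Theorem 2.1. Since $\delta$ may be as small as $h^2$, our second-moment bounds suffice only for the terms of degree five and higher. Degrees three and four need an argument in $L^1$.

### 4.2. Preliminaries

Set $D=15\delta$. The first lemma is in the spirit of the moment bounds of Giné, Latała and Zinn (2000).

**Lemma 4.2.** *Let $G$ be a symmetric kernel with $|G|\le a$, $\sup_x\|G(x,\cdot)\|_2\le a$ and $\iint G^2d\lambda\,d\lambda\le a^2$. Then $\iint|kG|\,d\lambda\,d\lambda\le aD$. Consequently (2) holds, and*
$$
\sum_i\Big(\int\varphi_ig\,d\lambda\Big)^2\le\min\{1,D\}\qquad\text{if }|g|\le1,\ \|g\|_2\le1,\tag{5}
$$
$$
\sum_i\Big(\int\varphi_ig_i\,d\lambda\Big)^2\le D\Big(2+\sum_i\|g_i\|_2^2\Big)\qquad\text{if }\sum_ig_i^2\le2\text{ pointwise}.\tag{6}
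$$

*Proof of Lemma 4.2.* Let $V=\sum_{j\ne l}G(Y_j,Y_l)^2$. Separating the pairs by how they meet $\{1,2\}$ gives $\mathbb E[V\mid Y_1,Y_2]\le2a^2+4a^2+a^2$. So, given any two observations, $V\le14a^2$ with probability at least $1/2$. By Cauchy–Schwarz,
$$
\frac{n-1}n\iint|kG|=\mathbb E\sum_{j\ne l}|kG|(Y_j,Y_l)\le2\,\mathbb E\Big[\mathbf 1_{\{V\le14a^2\}}\sum_{j\ne l}|kG|(Y_j,Y_l)\Big]\le2\sqrt{14}\,a\delta .
$$
The first claim follows because $4\sqrt{14}<15$.

Since $\|k(x,\cdot)\|_2^2=\varphi(x)^\top B\varphi(x)\le1$, we may take $G=k$ and $a=\max\{1,h\}$. This gives the left side of (2). The right side is Jensen's inequality.

For (5), take $G=g\otimes g$ and $a=1$; the bound by one follows from $B\preceq I$.

For (6), take $G=\sum_ig_i\otimes g_i$. Since $G(x,y)^2\le G(x,x)G(y,y)$, we may use $a=2+\sum_i\|g_i\|_2^2$. Then keep only the diagonal terms of $\iint kG=\sum_{i,j}(\int\varphi_jg_i\,d\lambda)^2$. ∎

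If $\delta=0$, then $h=0$, all the $P_i$ are equal, and Theorem 4.1 is trivial. We assume $\delta>0$ until the end of Section 4.3.

To *clip* a function $F$ at $\theta>0$ means to write $F=u+v$ with $u=\max\{-\theta,\min\{F,\theta\}\}$. Then
$$
Fu=u^2+\theta|v|.\tag{7}
$$

Part (ii) of the next lemma is the key step. After a part of small $L^2$ norm is removed from each $\varphi_i$, the remainders have bounded *total* mass, however large $n$ is.

**Lemma 4.3.** *(i) Let $\mu$ be a finite measure and $F$ a bounded function. Suppose $\int Fg\,d\mu\le\theta$ whenever $|g|\le1$ and $\int g^2d\mu\le1$. Then clipping $F$ at $\theta$ gives $\|u\|_{L^2(\mu)}\le\theta$ and $\|v\|_{L^1(\mu)}\le\theta$.*

*(ii) For every $M\ge1$, we can write $\varphi_i=u_i+v_i$ with*
$$
\max_i\|u_i\|_2^2\le MD,\qquad\sum_i\|v_i\|_1\le1/M .
$$

*Proof of Lemma 4.3.* (i) Let $t=\|u\|_{L^2(\mu)}$ and $g=u/\max\{\theta,t\}$. By (7), $t^2+\theta\|v\|_{L^1(\mu)}\le\theta\max\{\theta,t\}$. This forces $t\le\theta$, and then $\|v\|_{L^1(\mu)}\le\theta$.

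(ii) If $B_{ii}\le MD$, set $v_i=g_i=0$. Otherwise clip $\varphi_i$ at a level $\theta_i>0$ for which $\|u_i\|_2^2=MD$, and put $g_i=u_i/\sqrt{\theta_i}$. Then $g_i^2\le|\varphi_i|$, so (6) applies. With sums over the clipped indices, (6) and (7) give
$$
\sum_i\frac{(MD+\theta_i\|v_i\|_1)^2}{\theta_i}\le2D+\sum_i\frac{MD^2}{\theta_i}.
$$
Expanding the square and using $M^2\ge M$ leaves $2MD\sum_i\|v_i\|_1\le2D$. ∎

**Lemma 4.4.** *If $D\le1/200$, then $\mathbb E|\Lambda_3|+\mathbb E|\Lambda_4|\lesssim D^{51/50}$.*

*Proof of Lemma 4.4.* By (2), $h^2\le D$.

*Decoupling.* Assign each index $j$, independently and uniformly, to one of $m$ sets $I_1,\dots,I_m$. A sum over distinct $j_1,\dots,j_m$ equals $m^m$ times the average of the corresponding sum over $I_1\times\dots\times I_m$. For a fixed partition, define
$$
Z^p(F)=\sum_{j\in I_p}\big(F(Y_j)-\mathbb EF(Y_j)\big),\qquad Z_i^p=Z^p(\varphi_i).
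$$
These variables are independent for different $p$. By (3), it suffices to bound the first absolute moments of
$$
\sum_iZ_i^1Z_i^2Z_i^3,\qquad\sum_iZ_i^1Z_i^2Z_i^3Z_i^4,\qquad\Big(\sum_iZ_i^1Z_i^2\Big)\Big(\sum_iZ_i^3Z_i^4\Big),\tag{8}
$$
uniformly over partitions.

We have $\mathbb E|Z^p(F)|\le2\|F\|_1$ and $\mathbb EZ^p(F)^2\le\|F\|_2^2$. By (5) and Lemma 4.3(i) with $\theta=\sqrt D$,
$$
\mathbb E|Z_i^p|\le3\sqrt D.\tag{9}
$$
Also, for bounded functions $F_i$ and vectors $a_i$ in a Hilbert space, symmetrizing each of the two samples gives
$$
\mathbb E\Big\|\sum_iZ^1(F_i)Z^2(F_i)\,a_i\Big\|\le4\,\mathbb E\Big(\sum_{j\in I_1,\,l\in I_2}\Big\|\sum_iF_i(Y_j)F_i(Y_l)\,a_i\Big\|^2\Big)^{1/2}.\tag{10}
$$

*Degree four.* By independence and (10) with $a_i=1$, the last expression in (8) has first absolute moment at most $16\delta^2$.

In the middle expression, split $Z_i^4=Z^4(u_i)+Z^4(v_i)$ using Lemma 4.3(ii) with $M=1$. By (9), the $v$-part has first absolute moment at most $54D^{3/2}$. The $u$-part has second moment at most $D\sum_{i,j}|B_{ij}|^3\le Dh^3$. Hence $\mathbb E|\Lambda_4|\lesssim D^{5/4}$.

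*Degree three.* If $n\le D^{-2/5}$, then (9) gives the bound $27nD^{3/2}\le27D^{11/10}$. So assume $n>D^{-2/5}$, and take
$$
M=D^{-1/50},\qquad\rho=D^{4/25}.
$$
Split $Z_i^3=Z^3(u_i)+Z^3(v_i)$ using Lemma 4.3(ii). By (9), the $v$-part contributes at most $18D/M=18D^{51/50}$.

For the $u$-part, divide the space into $L=\{|\varphi|^2\le\rho\}$ and its complement $H$. Let $B^L=\int_L\varphi\varphi^\top d\lambda$ and $h_L=\|B^L\|_F$. Lemma 4.2 applies to $G=k\,\mathbf 1_{L\times L}$ with $a=\max\{\rho,h_L\}$, because $\|G(x,\cdot)\|_2^2\le\rho h_L$. It gives $h_L^2\le D\max\{\rho,h_L\}$. Since $\rho\ge D$, we obtain $h_L\le\sqrt{\rho D}$. Now write
$$
Z_i^1Z_i^2=Z^1(\varphi_i\mathbf 1_L)\,Z_i^2+Z^1(\varphi_i\mathbf 1_H)\,Z^2(\varphi_i\mathbf 1_L)+Z^1(\varphi_i\mathbf 1_H)\,Z^2(\varphi_i\mathbf 1_H).
$$
Multiply by $Z^3(u_i)$ and sum over $i$.

In each of the first two sums, one factor has covariance matrix $\preceq B^L$ and another has covariance matrix $\preceq B$. The covariances of the third factor are at most $MD$ in absolute value. Each of these sums therefore has second moment at most $MD\,h_Lh\le M\rho^{1/2}D^2$, and contributes at most $D^{103/100}$.

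For the last sum, condition on the first two samples and use $\mathbb E|Z^3(F)|\le\|F\|_2$. Then apply (10) with $a_i=u_i\in L^2(\lambda)$. Since $|\varphi_i|\le w_i+1/n$,
$$
\Big\|\sum_i\varphi_i(x)\varphi_i(y)\,u_i\Big\|_2\le\sqrt{MD}\,\Big(k(x,y)+\frac4n\Big).
$$
The last sum thus contributes at most $4\sqrt{MD}\,(\delta+4\lambda(H)/n)$. Finally,
$$
\frac{\lambda(H)}n\le\frac{\operatorname{tr}B}{\rho n}\le\frac h{\rho\sqrt n}\le D^{1/2+1/25},
$$
so this contribution is also $O(D^{103/100})$. ∎

The next lemma is what replaces the trace by the Frobenius norm. Applying a logarithmic Sobolev inequality to the tilted measure is a device also used by Lacker, Mukherjee and Yeung (2024).

**Lemma 4.5.** *Let $A$ be a real positive semidefinite matrix with $A\mathbf 1=0$ and $\|A\|_{\rm op}\le1-\kappa$, where $\kappa\in(0,1)$. Let $z=A^{1/2}(\xi+\mathrm i\xi')/\sqrt2$, with $\xi,\xi'$ independent standard Gaussian vectors. Then the elementary symmetric polynomials $e_m$ satisfy*
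$$
\sum_m\mathbb E|e_m(z)|^2=\mathbb E\prod_i|1+z_i|^2\le\exp\big(C_\kappa\|A\|_F^2\big).
$$

*Proof of Lemma 4.5.* The equality holds because the law of $z$ is invariant under multiplication by unit complex numbers.

Choose a smooth concave function $\omega\ge\log$ on $[0,\infty)$ that equals $\log$ on $[(1+\kappa/2)^{-1},\infty)$ and satisfies $0<\omega'\le1+\kappa$. On $\mathbb C=\mathbb R^2$, put
$$
\psi(\zeta)=\omega(|1+\zeta|^2)-2\operatorname{Re}\zeta .
$$
Then $\nabla^2\psi\preceq2(1+\kappa)I$, and $\nabla\psi$ is bounded. Near zero, $\psi(\zeta)=2\operatorname{Re}(\log(1+\zeta)-\zeta)$. Hence, for all $\zeta$,
$$
\psi(\zeta)\le-\operatorname{Re}\zeta^2+\tfrac23\operatorname{Re}\zeta^3+C_\kappa|\zeta|^4,\qquad|\nabla\psi(\zeta)+2\bar\zeta|\le C_\kappa|\zeta|^2.\tag{11}
$$
Let $\Psi(\xi,\xi')=\sum_i\psi(z_i)$. Since $\sum_iz_i=0$, we have $\prod_i|1+z_i|^2\le e^\Psi$. Moreover, $\nabla^2\Psi\preceq(1-\kappa^2)I$.

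The inequality of Bakry and Émery (1985) concerns a probability measure $\mu=e^{-V}dx$ with $\nabla^2V\succeq aI$, $a>0$. It states that $\mathrm{KL}(\gamma\|\mu)\le(2a)^{-1}\int|\nabla\log(d\gamma/d\mu)|^2d\gamma$ for every probability measure $\gamma$ with a smooth positive density. Take $\gamma$ standard Gaussian and $\mu\propto e^\Psi\gamma$. This gives
$$
\log\mathbb Ee^\Psi\le\mathbb E\Psi+\frac1{2\kappa^2}\,\mathbb E|\nabla\Psi|^2.
$$
We have $\mathbb Ez_i^2=\mathbb Ez_i^3=0$ and $\mathbb E|z_i|^4=2A_{ii}^2$. By (11), $\mathbb E\Psi\le C_\kappa\|A\|_F^2$. Also by (11),
$$
\mathbb E|\nabla\Psi|^2=\tfrac12\,\mathbb E\big|A^{1/2}(\nabla\psi(z_i))_i\big|^2\le4\operatorname{tr}A^2+C_\kappa\sum_iA_{ii}^2\le C_\kappa\|A\|_F^2. \qquad∎
$$

**Lemma 4.6.** *Let $z=B^{1/2}(\xi+\mathrm i\xi')/\sqrt2$. For $0\le m\le n$,*
$$
\mathbb E\Lambda_m^2=c_m\,\mathbb E|e_m(z)|^2\lesssim(2eh)^m .
$$

*Proof of Lemma 4.6.* The identity is due to Han and Niles-Weed (2024). Terms of $\Lambda_m$ that involve different sets of observations are orthogonal, so
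$$
\mathbb E\Lambda_m^2=c_m^2\binom nm n^{-m}\sum^{\ne}_{i_1,\dots,i_m}\ \sum^{\ne}_{i'_1,\dots,i'_m}\ \prod_pB_{i_pi_p'}=c_m\sum_{|S|=|T|=m}\operatorname{per}B_{S,T}.
$$
The last sum equals $\mathbb E|e_m(z)|^2$ by Wick's formula. Lemma 4.5 with $A=B/(2h)$ and $\kappa=1/2$ gives $\mathbb E|e_m(z)|^2\lesssim(2h)^m$. Finally, $c_m\le e^m$. ∎

**Lemma 4.7.** *Regard $U$ as a function of the observations. Under $\mathbb S$, it has mean $-h^2$ and variance at most $6h^2$. Under $\mathbb Q$, it has mean zero and variance at most $2h^2$. Consequently, $\mathrm{TV}(\mathbb S,\mathbb Q)\ge h^2/(16+2h^2)$.*

*Proof of Lemma 4.7.* For any independent observations, let $\varphi(X_j)$ have mean $b_j$ and covariance $C_j$, and put $b=\sum_jb_j$. Centering each vector gives
$$
\mathbb EU=|b|^2-\sum_j|b_j|^2,\qquad\operatorname{Var}U=4\sum_j(b-b_j)^\top C_j(b-b_j)+2\sum_{j\ne l}\operatorname{tr}C_jC_l.\tag{12}
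$$
Since $U$ is symmetric, it has the same law under $\mathbb S$ as under $H_1$. There $b_j$ is the $j$th column of $B$, $b=0$, and $\sum_jC_j\preceq B\preceq I$. Under $\mathbb Q$, $b_j=0$ and $\sum_jC_j=B$. This proves the moment bounds. By Cauchy–Schwarz,
$$
h^4=\Big(\int U\,d(\mathbb S-\mathbb Q)\Big)^2\le(8h^2+h^4)\cdot2\,\mathrm{TV}(\mathbb S,\mathbb Q). \qquad∎
$$

### 4.3. Proof of Theorem 4.1

If $D\le1/200$, then $h\le\sqrt D\le1/(4e)$. By Lemma 4.6 and orthogonality,
$$
\mathbb E\Big|\sum_{m\ge5}\Lambda_m\Big|\lesssim h^{5/2}\le D^{5/4}.
$$
Together with Lemma 4.4, this proves the first claim. If $D>1/200$, the claim follows from $\mathbb E|\Lambda-1|\le2$ and (4).

Since $\mathrm{TV}(\mathbb S,\mathbb Q)=\frac12\mathbb E|\Lambda-1|$, the first claim and (4) give $\mathrm{TV}(\mathbb S,\mathbb Q)\asymp\delta$ for $\delta$ below a small absolute constant. For larger $\delta$, Lemma 4.7 and $h\ge\delta$ give $\mathrm{TV}(\mathbb S,\mathbb Q)\asymp1$. ∎

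### 4.4. Proof of Theorem 2.1

The assertions about $\mathbb E|U|$ follow from (3), (4) and Theorem 4.1. The triangle inequality gives $\Delta\lesssim\min\{1,\eta+\delta\}$, and also
$$
\min\{1,\delta\}\lesssim\Delta+\eta.\tag{13}
$$
It remains to prove that $\eta\lesssim\Delta$. This is a relative, for unordered samples, of the homogenization inequality of Kontorovich (2026) for product measures.

Let $\Gamma=\{g:|g|\le1,\ n\int g^2d\nu\le1\}$ and $a=\sup_{g\in\Gamma}n\int fg\,d\nu$. We may assume $\eta>0$, so that $a>0$. We first claim that
$$
\eta\le4\min\{1,a\}.\tag{14}
$$
Only $a<1/4$ needs proof. Clip $f=u+v$ at $a$, apply Lemma 4.3(i) with $\mu=n\nu$, and put $\tilde u=u-\int u\,d\nu$. The laws $(1\pm f)\nu$ are within $a/n$ of the laws $(1\pm\tilde u)\nu$ in total variation. The $n$-fold products of the latter have $\chi^2$-divergence at most $e^{a^2}-1\le4a^2$ from $\nu^{\otimes n}$. So $\mathbb Q$ and $\mathbb P_0$ are both within $2a$ of $\nu^{\otimes n}$, which proves (14).

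Choose $g\in\Gamma$ with $n\int fg\,d\nu\ge a/2$, and put $\tilde g=g-\int g\,d\nu$. For a constant $0<\tau\le1/8$ to be fixed, let
$$
t=\frac\tau{\max\{1,a\}},\qquad\zeta=e^{\mathrm it\tilde g}=1+\mathrm it\tilde g+R,\qquad x=\int\zeta\,d\bar P,\qquad y=\int\zeta\,dP_0 .
$$
Since $|R|\le t^2\tilde g^2/2$, the function $\operatorname{Im}R/(2t^2)$ belongs to $\Gamma$. Hence
$$
n|x-y|\ge ta-4t^2a\ge ta/2,\qquad n\max\{|x-1|,|y-1|\}\le ta+t^2\le2\tau .
$$
Every product $x^jy^{n-1-j}$ is therefore within $1/4$ of one. Factoring $x^n-y^n$ and using (14) gives
$$
|x^n-y^n|\ge ta/4\ge\tau\eta/16.
$$

Next let $d_i=\int\zeta\,dP_i-x=\int(\zeta-1)\varphi_i\,d\lambda$. Inequality (5) applies to the real and imaginary parts of $(\zeta-1)/(2t)$. It gives $\sum_i|d_i|^2\le8\tau^2\min\{1,D\}$, and in particular $|d_i/x|\le1/2$. Since $\sum_id_i=0$, taking logarithms yields
$$
\Big|\prod_i(x+d_i)-x^n\Big|\lesssim\tau^2\min\{1,\delta\}.
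$$
The symmetric statistic $\prod_j\zeta(X_j)$ has modulus one. Its mean is $\prod_i(x+d_i)$ under $\mathbb S$ and $y^n$ under $\mathbb P_0$. By (13), for an absolute constant $C$,
$$
2\Delta\ge\tau\eta/16-C\tau^2(\Delta+\eta).
$$
Fixing $\tau$ with $C\tau\le1/32$ gives $\eta\lesssim\Delta$. ∎

### 4.5. Proof of Theorem 2.2

*Lower bound.* Let $(X_1,\dots,X_n)\sim\mathbb S$, and put $F_l(x)=\sum_{j<l}k(x,X_j)$. Then $F_l\ge-1$ and $\int F_l\,d\bar P=0$. Since $e^u\le1+u+u^2$ for $u\le1$,
$$
\log\int e^{-F_l/2}d\bar P\le\tfrac14\int F_l^2\,d\bar P .
$$
Apply the chain rule for relative entropy. Bound its $l$th term from below by the variational formula with test function $-F_l/2$. Since $\sum_lF_l(X_l)=U/2$, Lemma 4.7 gives
$$
\mathrm{KL}(\mathbb S\|\mathbb Q)\ge\frac{h^2}4-\frac1{4n}\sum_l\ \sum_{j,j'<l}\mathbb E\,\varphi(X_j)^\top B\varphi(X_{j'}).
$$
A term with $j=j'$ equals $h^2/n$. A term with $j\ne j'$ equals $-\operatorname{tr}B^3/(n(n-1))\le0$. So the right side is at least $h^2/8$.

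*Upper bound.* The comparison with $\log(1+\chi^2)$ is Jensen's inequality. If $h\le1/(4e)$, Lemma 4.6 gives $\chi^2\lesssim h^2$. For larger $h$, it suffices to prove $\sum_m\mathbb E\Lambda_m^2\le C_\kappa e^{C_\kappa h^2}$.

Put $t=1+\kappa$ and $\rho=\kappa/(1+\kappa)$, so that $\|tB\|_{\rm op}\le1-\kappa^2$. For $m\le\rho n$, we have $c_m\le t^m$. By Lemma 4.6 and Lemma 4.5 with $A=tB$, these degrees contribute at most $e^{C_\kappa h^2}$.

For the higher degrees we use an estimate of Han and Niles-Weed. Since $\sum_iz_i=0$, the arithmetic–geometric mean inequality gives $\prod_i|1+\zeta z_i|^2\le(1+|\zeta|^2|z|^2/n)^n$ for all complex $\zeta$. By Cauchy's estimate,
$$
|e_m(z)|^2\le\frac{n^n}{m^m(n-m)^{n-m}}\Big(\frac{|z|^2}n\Big)^m\le(n+1)\binom nm\Big(\frac{|z|^2}n\Big)^m .
$$
That is, $c_m|e_m(z)|^2\le(n+1)|z|^{2m}/m!$. Now $\mathbb Ee^{t|z|^2}=\det(I-tB)^{-1}$ and $\operatorname{tr}B\le\sqrt n\,h$. Hence
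$$
\sum_{m>\rho n}\mathbb E\Lambda_m^2\le(n+1)\,t^{-\rho n}e^{C_\kappa\sqrt n\,h}\le C'_\kappa e^{C'_\kappa h^2}. \qquad∎
$$

### 4.6. Proof of Theorem 2.3

Part (i) follows from Theorem 2.1 and (2). For (ii), we may argue along subsequences.

*Sufficiency.* The statistic $\sum_jf(X_j)$ has mean $s$ under $H_1$ and $-s$ under $H_0$. Both variances are at most $2s$. It therefore gives full power if $s\to\infty$.

Suppose instead that $s$ is bounded and $h\to\infty$. We apply (12) under $H_0$. Let $B_0=n\int\varphi\varphi^\top dP_0$. On $\{f\ge-1/2\}$ we have $P_0\le3\bar P$, while $nP_0(f<-1/2)\le8s$. Hence $\|B_0\|_{\rm op}\le3+8s$ and $\|B_0\|_F\le3h+8s$.

Also $b=-2n\int\varphi f\,d\nu$, so $|b|^2\le2s\|B+B_0\|_{\rm op}=O(1)$ by Cauchy–Schwarz. Thus, under $H_0$, $U$ has nonnegative mean and variance $O(1+h^2)$. By Lemma 4.7 and Chebyshev's inequality, rejecting when $U<-h^2/2$ gives full power.

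*Necessity.* Suppose $\epsilon_n\le1-\kappa$ and $s+h$ is bounded. Let $r_i=\epsilon_n\,dG_{n,i}/d\lambda$, so that $\sum_ir_i\le1$. For $v\perp\mathbf 1$,
$$
v^\top Bv=\int\Big(\sum_iv_ir_i\Big)^2d\lambda\le\int\sum_iv_i^2r_i\,d\lambda=\epsilon_n|v|^2 .
$$
By Theorem 2.2, $\int\Lambda^2d\mathbb Q$ is bounded.

Let $E$ be the event that no observation falls in $N=\{f>1/2\}$. We have $\sum_iP_i(N)\le8s$. Also $P_0(N)\le1/3$, so $P_i(N)\le1-2\kappa/3$. It follows that $\mathbb S(E)\ge e^{-12s/\kappa}$.

On $E$, the ratio $L=d\mathbb Q/d\mathbb P_0$ is finite. For $f\le1/2$ we have $(1+f)^2/(1-f)\le1+3f+8f^2$, and this polynomial is positive everywhere. Therefore $\int_EL\,d\mathbb Q\le e^{8s}$.

By Markov's inequality and Cauchy–Schwarz, $\mathbb S(\Lambda>M)=O(M^{-1})$ and $\mathbb S(E\cap\{L>M\})=O(M^{-1/2})$. For a large fixed $M$, the event $E'=E\cap\{\Lambda\le M,\ L\le M\}$ thus has $\mathbb S$-probability bounded away from zero. On $E'$ we have $d\mathbb S\le M^2d\mathbb P_0$. Hence $1-\Delta\ge\mathbb S(E')/M^2$ is bounded away from zero. ∎

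## References

Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 177–206.

Barbour, A. D. (1988). Stein's method and Poisson process convergence. *J. Appl. Probab.* 25A, 175–184.

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95, 473–480.

Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory* 60, 2217–2232.

Chan, H. P. (2023). Thresholding the higher criticism test statistics for optimality in a heterogeneous setting. arXiv:2311.03763.

de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer.

Deheuvels, P. and Pfeifer, D. (1986). A semigroup approach to Poisson approximation. *Ann. Probab.* 14, 663–676.

Deheuvels, P. and Pfeifer, D. (1988). Poisson approximations of multinomial distributions and point processes. *J. Multivariate Anal.* 25, 65–89.

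Ditzhaus, M. and Janssen, A. (2018). Detectability of nonparametric signals: higher criticism versus likelihood ratio. *Electron. J. Stat.* 12, 4094–4137.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

Donoho, D. L. and Kipnis, A. (2021). The impossibility region for detecting sparse mixtures using the higher criticism. arXiv:2103.03218.

Ehm, W. (1991). Binomial approximation to the Poisson binomial distribution. *Statist. Probab. Lett.* 11, 7–16.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*, 13–38.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Kontorovich, A. (2026). A homogenization principle for total variation. Preprint.

Lacker, D., Mukherjee, S. and Yeung, L. C. (2024). Mean field approximations via log-concavity. *Int. Math. Res. Not.*

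Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. *Pacific J. Math.* 10, 1181–1197.

Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

Loh, W.-L. (1992). Stein's method and multinomial approximation. *Ann. Appl. Probab.* 2, 536–554.

McCullagh, P. (2014). An asymptotic approximation for the permanent of a doubly stochastic matrix. *J. Stat. Comput. Simul.* 84, 404–414.

Roos, B. (1999). On the rate of multivariate Poisson convergence. *J. Multivariate Anal.* 69, 120–134.

Roos, B. (2010). Closeness of convolutions of probability measures. *Bernoulli* 16, 23–50.

Roos, B. (2017). Refined total variation bounds in the multivariate and compound Poisson approximation. *ALEA* 14, 337–360.
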